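# The Noise Limit of Mode Clustering for Markov Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Markov jump ARX system with $n$ known modes, each described by $d$ parameters. The mode sequence is hidden, and the goal is to group the modes that share a transition distribution. We ask how much noise this task tolerates when the noise is only known to be causal and bounded by $\nu$. For randomly placed modes, a trajectory of length $N$, and $\nu$ above $1/n$, we show that the minimax misclustering rate is, up to logarithmic factors,

$$\min\Big\{1,\ (n\nu)^2\Big[(n/N)^{1/3}+n^{-\frac12+\frac1{2d}}\Big]\Big\}.$$

The critical noise amplitude is therefore $n^{-3/4-1/(4d)}$, whereas estimation of the mode sequence already fails above $1/n$. Below the critical amplitude, about $n(n\nu)^6$ samples are necessary and sufficient. Above it, a constant fraction of the modes is misclustered even with infinite data and feedback inputs. The rate is attained in polynomial time by correlating residual scores computed at two different bandwidths. The lower bound uses the discrepancy of half-spaces.

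## 1 Introduction

Markov jump models describe systems whose dynamics change abruptly, for example through component faults or changes in the environment. The number of modes in such a model can be very large, and one way to simplify it is to aggregate modes that switch in the same way. Du, Ozay and Balzano [1] posed the problem of learning this aggregation from input-output data. They estimate the active mode at each time by its residual, and then apply spectral clustering to the estimated transitions.

Their guarantee requires the fraction of wrongly estimated modes to be below $\pi_{\min}/2\le 1/(2n)$, where $\pi_{\min}$ is the smallest stationary probability. Their sufficient condition for correct estimation uses only an amplitude bound on the noise. This raises a question: *how large can that amplitude be before the clusters themselves are lost?*

A scalar output corrupted by noise of amplitude $\nu$ is compatible with about $n\nu$ modes, so one might expect the answer $1/n$. One might instead expect the spacing $n^{-1/d}$ between the parameter vectors. We show that the answer lies strictly between these, at $n^{-3/4-1/(4d)}$. We also determine the best achievable error for every trajectory length, up to logarithmic factors.

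### 1.1 Prior Work

For directly observed chains, spectral aggregation is analyzed in [3], and recovery limits for block Markov chains and block MDPs are given in [4, 5]. In [5] the error decays exponentially in $N/n$, and adversarial corruption is left for future work. The follow-up [2] to [1] reduces a jump system whose transition matrix is known. The estimator of [6] learns a transition matrix under Gaussian noise, with consistency stated in the limit of vanishing variance. Recent sharp results for hidden Markov models, such as [7], assume stochastic emissions. Bounded noise is standard in set-membership identification [8], where the target is the mode dynamics. To our knowledge, neither a noise threshold nor a minimax rate was known for mode clustering under bounded noise.

Several of our ingredients come from elsewhere. Our scores are a form of filtered back-projection, as used in random coefficient regression [9]. Smoothing against small adversarial displacements appears in [10]. Row-normalized spectral clustering and a subsequent refinement follow [11, 4, 5].

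The closest precedent for our limit is [13], where half-space discrepancy [12] governs reconstruction from noisy half-space counts. The relative noise scale in that static problem is $n^{-1/2-1/(2d)}$. Here the labels are visible only through correlations in time. This changes the exponent, and the lower bound must control a nonlinear filter along the whole trajectory.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $L=\log n$. The norm $\|\cdot\|$ is Euclidean or spectral, $M(i,:)$ is a row of $M$, and $\mathbb B(w,\delta)$ is a closed ball. A *slab* of width $h$ is a set $\{w:\theta^\top w\in I\}$, where $\|\theta\|=1$ and $I$ is an interval of length $h$.

Positive constants $c,C$ may depend on the fixed quantities introduced below, including $d$ and $r$, but not on $n$, $N$ or $\nu$. All statements are for sufficiently large $n$.

### 2.2 Preliminaries

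We use the model of [1]:

$$y_t=w_{X_t}^\top\phi_t+e_t,\qquad \phi_t=(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c})^\top .$$

Here $n_c\ge1$, $d=n_a+n_c\ge2$, and $\phi_0$ is fixed. The known vectors $w_1,\dots,w_n$ lie in a fixed compact set $\mathcal W\subset\mathbb R^d$. The hidden sequence $X_t\in[n]$ is a Markov chain with transition matrix $P$. In state-space form,

$$\phi_{t+1}=A(w_{X_t})\phi_t+bu_t+b'e_t .$$

A *causal noise of level $\nu$* is any rule that chooses $e_t\in[-\nu,\nu]$ as a possibly randomized function of $X_{0:t}$, $u_{0:t-1}$ and $e_{0:t-1}$. This includes bounded i.i.d. noise, output quantization, and bounded unmodeled dynamics.

A Markov matrix is *$r$-aggregatable* if its rows are identical within each cluster of a partition $\Omega_1,\dots,\Omega_r$ of $[n]$. Fix $r\ge2$, $\kappa\ge4/3$ and $\gamma>0$. Let $\mathcal P$ be the set of $r$-aggregatable matrices that have all entries in $[1/(\kappa n),\kappa/n]$ and have $r$ eigenvalues of modulus at least $\gamma$. The eigenvalue condition says that the $r\times r$ chain on the clusters is uniformly nonsingular. It is stronger than the rank condition in [1].

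The upper bound uses the first two assumptions below. The lower bound uses only the third.

- **(A1) Excitation.** The inputs are i.i.d., with a known density $p$ that is bounded below on $[1/2,1]$.
- **(A2) Reachability.** The matrix $[b,\ A(v_1)b,\ \dots,\ A(v_1)\cdots A(v_{d-1})b]$ is nonsingular for all $v_1,\dots,v_{d-1}\in\mathcal W$.
- **(A3) Boundedness.** For some $R\ge1$, we have $\|\phi_t\|\le R$ for all $t$, all mode sequences, and all noise sequences bounded by $\nu$.

### 2.3 Problem Formulation

Given $\{y_t,u_t\}_{t=0}^N$, we want to estimate the partition. Following [1], the loss is the misclustering rate

$$MR=\min_{\sigma}\sum_{k=1}^r\frac{|\Omega_k\setminus\hat\Omega_{\sigma(k)}|}{|\Omega_k|},$$

where $\sigma$ ranges over the permutations of $[r]$. The minimax risk is

$$\mathcal R(n,N,\nu)=\inf_{\hat\Omega}\ \sup\ \mathbb E\,MR .$$

The supremum is over $P\in\mathcal P$, initial mode distributions, and causal noises of level $\nu$.

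## 3 Our Approach

At each time we give every mode a signed score. Let $\psi$ be the density of $\frac34+\sum_{k\ge1}\xi_k/(8k^2)$, where the $\xi_k$ are independent and uniform on $[-1,1]$. It is supported in $[1/2,1]$. Its Fourier transform is a product of sinc factors, and at frequency $\xi$ at least $\lfloor\sqrt{|\xi|/(8e)}\rfloor$ of them have modulus at most $1/e$. Thus $\psi$ is smooth and

$$|\hat\psi(\xi)|\le Ce^{-c\sqrt{|\xi|}}. \tag{1}$$

Put $K(x)=\int\cos(\xi x)\psi(\xi)\,d\xi$, a Schwartz function with $K(0)=1$. For a bandwidth $h$, let $J_h$ be the set of modes at distance greater than $hL^3$ from every other mode. The score vector $a_t^h\in\mathbb R^n$ is

$$a_t^h(i)=\mathbf 1\{i\in J_h\}\,\chi_t\,K\Big(\frac{y_t-w_i^\top\phi_t}{h}\Big),\qquad \chi_t=\prod_{k=1}^d\frac{\psi(u_{t-k})}{p(u_{t-k})}.$$

**Algorithm 1: Two-Bandwidth Mode Clustering**

*Input:* the data, the vectors $w_i$, the number of clusters $r$, and a parameter $\lambda$.

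1. Set $h_1=\lambda/n$, $h_2=\lambda^2/n$, $\ell=d+1$ and $T=\lfloor N/(4\ell)\rfloor$.
2. For $k=1,\dots,2T$, form $Z_k=a^{h_1}_{(2k-1)\ell}\,(a^{h_2}_{2k\ell})^\top$.
3. Let $\hat F_1$ be the average of $Z_1,\dots,Z_T$, and let $\hat F_2$ be the average of the remaining $Z_k$.
4. Take a best rank-$r$ approximation of $\hat F_1$, and scale its nonzero rows to unit length.
5. Solve k-means with $r$ centers on these rows, to within a fixed approximation factor. Clip the entries of the centers to $[-L/\sqrt n,L/\sqrt n]$, and call the results $\hat v_1,\dots,\hat v_r$.
6. Assign mode $i$ to the cluster $\arg\max_k\hat F_2(i,:)\hat v_k$.

The kernel oscillates, so without noise the scores of inactive modes average to nearly zero. The factor $\chi_t$ depends only on the inputs. It makes the law of the regressor smooth without changing the law of the modes.

The unequal bandwidths exploit causality. In any fixed direction, a score has size $O(\sqrt h)$, and the noise moves it by $O(\nu/\sqrt h)$. The later noise can align itself with the earlier score, which creates a bias $\nu\sqrt{h_1/h_2}$. The earlier noise can align itself only with the conditional mean of the later score. That mean has norm $O(n^{-1/2})$, so this bias is $\nu/\sqrt{nh_1}$. Line 1 makes the two equal.

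## 4 Theoretical Guarantees

### 4.1 Relevant Definitions

Let $\zeta(\delta)$ be the fraction of modes that have another mode within distance $\delta$.

**Definition 1 (Regular modes).** The modes are *regular*, with constants $C_0,w_*,\delta_*$, if the following hold.

- **(R1)** Every slab of width $h\ge L/n$ contains at most $C_0nh$ modes.
- **(R2)** $\zeta(\delta)\le n\delta^dL^2$ for all $\delta>0$.
- **(R3)** The ball $\mathbb B(w_*,\delta_*)$ contains at least $n/C_0$ modes. Every slab of width $h\in[L^2/(2n),\delta_*]$ that meets $\mathbb B(w_*,2\delta_*)$ contains at least $nh/C_0$ modes.

Modes drawn independently from a bounded density that is bounded below on some ball are regular with probability tending to one (Lemma 7). Throughout, set

$$\Lambda=\min\big\{(N/n)^{1/3},\ n^{\frac{d-1}{2d}}\big\}.$$

### 4.2 Main Results

Theorem 1 gives the minimax rate, and Theorems 2 and 3 give its two halves under weaker assumptions. The constant $\gamma_0>0$ below depends only on $r$ and $C_0$.

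**Theorem 1.** *Assume: (i) the modes are regular; (ii) (A1)–(A3) hold with $R$ fixed; (iii) $\gamma\le\gamma_0$; (iv) $N\ge n$ and $n\nu\ge RL^2$. Then*

$$c\min\Big\{1,\frac{(n\nu)^2}{\Lambda L^4}\Big\}\le\mathcal R(n,N,\nu)\le C\min\Big\{1,\frac{(n\nu)^2L^3}{\Lambda}\Big\}.$$

*The upper bound is attained by Algorithm 1 with $\lambda=\Lambda/L^3$, which does not use $\nu$.*

To read the theorem, take $\nu=n^{-\alpha}$ with $0<\alpha<1$.

- If $\alpha<\frac34+\frac1{4d}$, the risk is bounded away from zero for every $N$.
- If $\alpha>\frac34+\frac1{4d}$, the trajectory length needed for vanishing risk is $n^{7-6\alpha}$, up to logarithms. Past this length the risk falls as $N^{-1/3}$, until it reaches the floor $\nu^2n^{3/2+1/(2d)}$.

Throughout this range, the mode estimation condition of [1] fails in the worst case. Suppose the noise rounds $y_t$ to a multiple of $\nu$. Given the past, the output has $O(1/\nu)$ possible values, and each mode has probability at most $\kappa/n$. The smallest-residual estimate is then correct with probability $O(1/(n\nu))$, which tends to zero.

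The upper bound also covers approximately aggregatable chains, and it needs no stability assumption.

**Theorem 2.** *Assume: (i) (R1), (R2), (A1) and (A2) hold; (ii) $P=\bar P+\Delta$ has entries in $[1/(\kappa n),\kappa/n]$, and $\bar P\in\mathcal P$; (iii) $L\le\lambda\le n^{\frac{d-1}{2d}}/L^3$ and $N\ge n\lambda^3L^2$. Then for every causal noise of level $\nu$, with probability at least $1-n^{-2}$, Algorithm 1 estimates the partition of $\bar P$ with*

$$MR\le C\Big(\frac{1+(n\nu)^2}{\lambda}+\|\Delta\|^2\Big).$$

*If moreover $\Delta=0$, $n\nu\le c$ and $\lambda=L$, then at most $n^{2-d}L^{4d+2}$ modes are misclustered. In particular, recovery is exact when $d\ge3$.*

The lower bound holds for every experiment that keeps the signals bounded.

**Theorem 3.** *Assume: (i) (R1) and (R3) hold, and $\gamma\le\gamma_0$; (ii) the inputs follow any feedback rule, possibly randomized, for which (A3) holds; (iii) $N\ge n$ and $n\nu\ge RL^2$. Then there is a finite family of matrices in $\mathcal P$, each paired with a causal noise of level $\nu$, such that every estimator satisfies*

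$$MR\ge c\min\Big\{1,\frac{(n\nu/R)^2}{\Lambda L^4}\Big\}$$

*with probability at least $1-C/L$ under some member of the family. If $\Lambda=n^{\frac{d-1}{2d}}$, all members generate exactly the same law of the infinite input-output trajectory.*

These two theorems also show an abrupt change near $\nu=1/n$. For $d\ge3$, no mode is misclustered at $\nu=c/n$. At $\nu=RL^2/n$, at least $cn^{1/2+1/(2d)}$ modes are misclustered in the worst case, however long the trajectory is.

## 5 Examples

In each example the modes are uniform on $\mathcal W$, the inputs are uniform on $[-1,1]$, $\phi_0=0$ and $\nu\le1$.

**FIR modes.** If $n_a=0$, the matrix in (A2) is the identity and $R=\sqrt d$. Theorem 1 applies with $\mathcal W$ any ball.

**First-order ARX modes.** Let $n_a=n_c=1$ and $\mathcal W=[-\frac12,\frac12]\times[1,2]$. The determinant in (A2) has modulus at least $1$, and $|y_t|\le6$. The critical amplitude is $n^{-7/8}$.

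**The orders used in [1].** Let $n_a=3$ and $n_c=2$, and let $\mathcal W$ be a small ball around a stable reachable plant. Then (A2) holds by continuity. Assumption (A3) holds because the matrices $A(w)$ contract in a common norm. The critical amplitude is $n^{-4/5}$. At $\nu=n^{-0.9}$, clustering becomes possible at $N\approx n^{1.6}$, and the risk reaches its floor $n^{-0.2}$ at $N\approx n^{2.2}$.

## 6 Conclusions & Future Work

We determined, up to logarithms, the minimax rate of mode clustering under causal bounded noise, and with it the largest tolerable noise amplitude. The results are asymptotic in $n$, and the logarithmic factors have not been optimized.

Three questions remain: (i) whether the same rate holds when $\bar P$ has rank $r$ but the chain on the clusters is singular, in which case our lag $\ell$ can erase the signal; (ii) what the limit is for noise that knows the entire future; (iii) what happens for autonomous systems, which have no input to excite the regressor.

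## Appendix A. Technical Lemmas

### A.1 Lemmas on Concentration and Geometry

Slabs form a class of finite VC dimension. In particular, they cut out at most $n^C$ subsets of any $n$ points. We use three known results.

**Lemma 4 (Half-space discrepancy [12]).** *Any $m$ points in $\mathbb R^d$ can be given signs $\pm1$ whose sum over every half-space is at most $C_dm^{(d-1)/(2d)}$ in absolute value.*

**Lemma 5 (Matrix Freedman inequality [14]).** *Let $D_1,\dots,D_T$ be $m\times m$ martingale differences with $\|D_k\|\le\rho$. Suppose the conditional expectations of $D_kD_k^\top$ and $D_k^\top D_k$ given the past have norm at most $V$. Then*

$$\Pr\Big(\Big\|\sum_kD_k\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{TV+\rho x/3}\Big).$$

**Lemma 6 (Relative VC inequality, from [15, Theorem 5.1]).** *Let $\Pi_n$ be the empirical measure of $n$ independent points with law $\Pi$. With probability at least $1-1/n$, every slab $S$ satisfies $|\Pi_n(S)-\Pi(S)|\le\Pi(S)/2+CL/n$.*

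**Lemma 7.** *Let the $w_i$ be i.i.d. with a bounded density on $\mathcal W$ that is bounded below on $\mathbb B(w_*,4\delta_*)$. Then, for a suitable $C_0$, the modes are regular with probability at least $1-C/L$.*

**Proof.** A slab of width $h$ has probability at most $Ch$. It has probability at least $ch$ if $h\le\delta_*$ and it meets $\mathbb B(w_*,2\delta_*)$. Lemma 6, with a Chernoff bound for the ball, gives (R1) and (R3).

Next, $\mathbb E\zeta(\delta)\le Cn\delta^d$. By Markov's inequality, with probability at least $1-C/L$, we have $\zeta(\delta)\le2^{-d}n\delta^dL^2$ at all $O(L)$ dyadic values $\delta\in[n^{-2},1]$. At the smallest value this bound is below $1/n$, so $\zeta$ vanishes there. Monotonicity gives (R2). ∎

### A.2 Lemmas on Scores

In this section we assume (R1), (A1), (A2), and that $P$ has entries in $[1/(\kappa n),\kappa/n]$. Let $\mathbb E_t$ denote expectation given $X_{0:t},u_{0:t},e_{0:t}$.

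Fix $t\ge\ell$. Define $\bar\phi_t$ by restarting the system at $\phi_{t-d}$ and running it with the same modes and inputs but zero noise. Put $\bar y_t=w_{X_t}^\top\bar\phi_t$, and let $\bar a_t^h$ be the score computed from $(\bar\phi_t,\bar y_t)$. Since $\mathcal W$ is compact,

$$\|(\phi_t,y_t)-(\bar\phi_t,\bar y_t)\|\le C_1\nu. \tag{2}$$

**Lemma 8.** *Let $\max\{\nu,L/n\}\le h\le1$, and write $a=a_t^h$ and $\bar a=\bar a_t^h$. For all $i\in[n]$ and $v\in\mathbb R^n$:*

*(a) $\|a\|_\infty\le C$ and $\|a\|_1\le Cnh$.*

*(b) $\mathbb E_{t-\ell}|a(i)|\le Ch$ and $\mathbb E_{t-\ell}|a(i)-\bar a(i)|\le C\nu$.*

*(c) $\big|\mathbb E_{t-\ell}[\bar a(i)\mid X_t]-\mathbf 1\{X_t=i,\ i\in J_h\}\big|\le n^{-10}$.*

*(d) $\mathbb E_{t-\ell}|v^\top a|^2\le Ch\|v\|^2$ and $\mathbb E_{t-\ell}|v^\top(a-\bar a)|^2\le C\nu^2h^{-1}\|v\|^2$.*

**Proof.** Condition on the history up to time $t-\ell$, which determines $\phi_{t-d}$. The modes $X_{t-d:t}$ and the inputs $u_{t-d:t-1}$ are then independent. Weighting by $\chi_t$ changes the input density from $p$ to $\psi$ and leaves the law of the modes unchanged. Denote the weighted expectation by $\tilde{\mathbb E}$. By (A1), $\chi_t\le C$.

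We can write

$$\bar\phi_t=\Phi\phi_{t-d}+\Gamma(u_{t-1},\dots,u_{t-d})^\top,$$

where $\Phi$ and $\Gamma$ depend only on $X_{t-d:t-1}$. By (A2) and compactness, $\|\Gamma\|+\|\Gamma^{-1}\|\le C$. So under $\tilde{\mathbb E}$, given $X_{t-d:t-1}$:

- $\bar\phi_t$ has a density at most $C$, supported in a ball of radius $C$;
- $X_t$ is independent of $\bar\phi_t$, and takes each value with probability at most $\kappa/n$.

If $\chi_t\ne0$, then $\phi_t$ and $\bar\phi_t$ both have norm at least $1/2$, because $u_{t-1}$ is a coordinate of each. By (R1), whenever $\|\phi\|\ge1/2$,

$$\sum_j\big(1+|y-w_j^\top\phi|/h\big)^{-2}\le Cnh\qquad\text{for all }y\in\mathbb R. \tag{3}$$

*Parts (a) and (b).* Part (a) follows from (3) and the decay of $K$. By (2), the arguments of $K$ in $a(i)$ and $\bar a(i)$ differ by at most $C\nu/h\le C$. Hence $|a(i)|\le CW$ and $|a(i)-\bar a(i)|\le C(\nu/h)W$, where

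$$W=\chi_t\big(1+|(w_{X_t}-w_i)^\top\bar\phi_t|/h\big)^{-2}.$$

Averaging over $X_t$ with (3) gives $\mathbb E_{t-\ell}W\le Ch$, which proves (b).

*Part (c).* Let $i\in J_h$, and condition on all of $X_{t-d:t}$. If $X_t=i$, the mean is $K(0)=1$. If $X_t=j\ne i$, its modulus is at most

$$\sup_{1/2\le\xi\le1}\ \prod_{k=1}^d\Big|\hat\psi\Big(\frac{\xi\,(\Gamma^\top(w_j-w_i))_k}{h}\Big)\Big|.$$

One of the arguments has modulus at least $cL^3$. By (1), the product is at most $Ce^{-cL^{3/2}}\le n^{-10}$.

*Part (d).* Define a function on $\mathbb R^{d+1}$ by

$$f(\phi,y)=\sum_{i\in J_h}v_iK\big((y-w_i^\top\phi)/h\big).$$

We first show that for every ball $\mathbb B_0\subset\mathbb R^d$ of bounded radius, and every multi-index with $|\alpha|\le d+2$,

$$h^{2|\alpha|}\int_{\mathbb B_0\times\mathbb R}|\partial^\alpha f|^2\le Ch\|v\|^2. \tag{4}$$

The function $h^{|\alpha|}\partial^\alpha f$ has the same form as $f$, with a derivative of $K$ as kernel and with coefficients $|v_i'|\le C|v_i|$. The Fourier transform of that kernel is bounded and supported in $1/2\le|\xi|\le1$. By Plancherel's identity in $y$, the left side of (4) is at most

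$$Ch\sup_{1/2\le|\xi|\le1}\int_{\mathbb B_0}\Big|\sum_{i\in J_h}v_i'e^{-\mathrm i\xi w_i^\top\phi/h}\Big|^2d\phi .$$

Bound the indicator of $\mathbb B_0$ by a constant times a standard Gaussian density with the same center, and expand the square. The integral is then at most

$$C\sum_{i,j\in J_h}|v_iv_j|\,e^{-\|w_i-w_j\|^2/(8h^2)}\le C(1+ne^{-L^6/8})\|v\|^2.$$

This proves (4).

Now put $\bar z=(\bar\phi_t,\bar y_t)$ and

$$S=\sup_{\mathbb B(\bar z,C_1h)}\big(|f|^2+h^2\|\nabla f\|^2\big).$$

By (2) and the mean value theorem, whatever the noise does,

$$|v^\top a|^2\le C\chi_tS,\qquad |v^\top(a-\bar a)|^2\le C\chi_t(\nu/h)^2S.$$

It remains to show that $\tilde{\mathbb E}S\le Ch\|v\|^2$. The Sobolev embedding $H^{d+2}\subset C^1$ on a ball in $\mathbb R^{d+1}$ gives, after rescaling,

$$S\le Ch^{-d-1}\sum_{|\alpha|\le d+2}h^{2|\alpha|}\int_{\mathbb B(\bar z,C_1h)}|\partial^\alpha f|^2 .$$

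Condition on $X_{t-d:t-1}$ and fix a point $(\phi,y)$. The event $\|\bar\phi_t-\phi\|\le C_1h$ has weighted probability at most $Ch^d$, and it is impossible unless $\phi$ lies in a ball $\mathbb B_0$ of bounded radius. Given $\bar\phi_t$, the event $|\bar y_t-y|\le C_1h$ has probability at most $Ch$, by (3). Thus $(\phi,y)\in\mathbb B(\bar z,C_1h)$ with probability at most $Ch^{d+1}\mathbf 1\{\phi\in\mathbb B_0\}$. Fubini's theorem and (4) complete the proof. ∎

Let $Q$ be the matrix $P^\ell$ with its columns outside $J_{h_2}$ set to zero. Its rows have norm at most $\kappa/\sqrt n$.

**Lemma 9.** *Assume condition (iii) of Theorem 2, and $\nu\le h_1$. For $m=1,2$ we can write*

$$\hat F_m=\operatorname{diag}(q_m)Q+B_m+M_m,$$

*where $q_m(i)\in[1/(\kappa n),\kappa/n]$ on $J_{h_1}$, $q_m(i)=0$ elsewhere, and*

$$\|B_m\|\le C\nu/\sqrt\lambda+n^{-9},\qquad \max_i\|B_m(i,:)\|\le C\nu/\sqrt n+n^{-9}. \tag{5}$$

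*Moreover, with probability at least $1-n^{-2}$,*

$$\|M_1\|\le\frac C{n\sqrt L},\qquad \|M_2\hat v_k\|_\infty\le\frac C{n^{3/2}\sqrt L}\quad\text{for all $k$ with }\|\hat v_k\|\le2. \tag{6}$$

**Proof.** Let $t=(2k-1)\ell$, $a=a_t^{h_1}$ and $a'=a_{t+\ell}^{h_2}$. By Lemma 8(c,d),

$$\mathbb E_ta'=Q(X_t,:)^\top+\delta_t,\qquad\|\delta_t\|\le C\nu/\sqrt{h_2}+n^{-19/2}.$$

Therefore

$$\mathbb E_{t-\ell}Z_k=\mathbb E_{t-\ell}[\bar a\,Q(X_t,:)]+\mathbb E_{t-\ell}[(a-\bar a)Q(X_t,:)]+\mathbb E_{t-\ell}[a\,\delta_t^\top].$$

By Lemma 8(c), the first term is $\operatorname{diag}(q)Q$ up to an error of norm $Cn^{-10}$, where $q(i)=\mathbf 1\{i\in J_{h_1}\}P^\ell(X_{t-\ell},i)$.

Test the other two terms against unit vectors on both sides, and apply Lemma 8(d). Apart from an error $Cn^{-19/2}$, their norms are at most $C\nu/\sqrt{nh_1}$ and $C\nu\sqrt{h_1/h_2}$. Both equal $C\nu/\sqrt\lambda$. Likewise, by Lemma 8(b), their rows have norms at most $C\nu/\sqrt n$ and $C\nu h_1/\sqrt{h_2}=C\nu/\sqrt n$. Averaging over $k$ gives (5), with $M_m$ the average of the martingale differences $Z_k-\mathbb E_{(2k-2)\ell}Z_k$.

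By Lemma 8(a), $\|a\|^2\le Cnh_1$ and $\|a'\|^2\le Cnh_2$, so $\|Z_k\|\le C\lambda^{3/2}$. By Lemma 8(d), both conditional second moments of $Z_k$ have norm at most $Cnh_1h_2=C\lambda^3/n$. Since $T\ge cn\lambda^3L^2$, Lemma 5 gives, with probability at least $1-n^{-3}$,

$$\|M_1\|\le C\sqrt{\frac{\lambda^3L}{nT}}+\frac{C\lambda^{3/2}L}T\le\frac C{n\sqrt L}.$$

Finally, condition on the history up to time $2T\ell$, which determines the centers. Let $v$ be a center with $\|v\|\le2$. Since $\|v\|_\infty\le L/\sqrt n$, Lemma 8(a) bounds $a(i)\,v^\top a'$ by $C\lambda^2L/\sqrt n$. By Lemma 8(a,b,d), its conditional second moment is at most $Ch_1h_2=C\lambda^3/n^2$. The scalar case of Lemma 5 gives, with probability at least $1-n^{-4}$,

$$|(M_2v)_i|\le C\sqrt{\frac{\lambda^3L}{n^2T}}+\frac{C\lambda^2L^2}{\sqrt n\,T}\le\frac C{n^{3/2}\sqrt L}.$$

A union bound over rows and centers proves (6). ∎

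## Appendix B. Proofs for Main Theorems

### B.1 Proof for Theorem 2

Put $\mathcal E=(1+(n\nu)^2)/\lambda+\|\Delta\|^2$. Since $MR\le r$, we may assume that $\mathcal E$ is below a small constant. Then $\nu\le h_1$, so Lemma 9 applies, and we work on the event (6). By (R2) and the upper bound on $\lambda$,

$$\zeta(h_2L^3)\le L^{2-3d},\qquad\zeta(h_1L^3)\le n^{1-d}\lambda^dL^{3d+2}\le1/\lambda. \tag{7}$$

**The signal.** Let $\bar Q$ be $\bar P^\ell$ with its columns outside $J_{h_2}$ set to zero. All powers of $P$ and $\bar P$ have norm at most $\kappa$, so telescoping gives $\|Q-\bar Q\|\le\ell\kappa^2\|\Delta\|$. Hence

$$\hat F_m=\operatorname{diag}(q_m)\bar Q+B_m'+M_m,\qquad n^2\|B_m'\|^2\le C\mathcal E .$$

Weyl's product inequality between eigenvalues and singular values gives $\sigma_r(\bar P^\ell)\ge\gamma^{r\ell}/\kappa^{r-1}$. The deleted columns have Frobenius norm at most $\kappa\sqrt{\zeta(h_2L^3)}=o(1)$. So $\sigma_r(\bar Q)\ge c$.

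The rows of $\bar Q$ have norms between $c/\sqrt n$ and $\kappa/\sqrt n$. Let $v_k$ be the normalized row of cluster $k$, so that $\|v_k\|_\infty\le C/\sqrt n$. Setting the rows of $\Omega_k$ to zero lowers the rank of $\bar Q$. So does replacing their direction $v_k$ by $v_l$, for $l\ne k$. These changes have Frobenius norms at most $\kappa\sqrt{|\Omega_k|/n}$ and $\kappa\|v_k-v_l\|$. Therefore, for a constant $\delta_0\in(0,1]$,

$$|\Omega_k|\ge cn,\qquad\|v_k-v_l\|\ge\delta_0. \tag{8}$$

**The centers.** Let $F=\operatorname{diag}(q_1)\bar Q$, which has rank at most $r$. The rank-$r$ approximation of $\hat F_1$ is within $\sqrt{8r}\,\|\hat F_1-F\|$ of $F$ in Frobenius norm. The rows of $F$ indexed by $J_{h_1}$ have norm at least $cn^{-3/2}$, so normalization multiplies their errors by at most $Cn^{3/2}$. If $z_i$ denotes row $i$ after Line 4, then

$$\frac1n\sum_k\sum_{i\in\Omega_k}\|z_i-v_k\|^2\le Cn^2\|\hat F_1-F\|^2+4\zeta(h_1L^3)\le C(\mathcal E+1/L).$$

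The average k-means cost in Line 5 obeys the same bound, with a larger constant. By the triangle inequality and $|\Omega_k|\ge cn$, each $v_k$ has a center within $C\sqrt{\mathcal E+1/L}\le\delta_0^2/16$. By (8), these $r$ centers are distinct. Clipping cannot increase their distances to the $v_k$. After relabeling, $\|\hat v_k-v_k\|\le\delta_0^2/16$ for all $k$.

**The assignment.** For $l\ne k$,

$$v_k^\top(\hat v_k-\hat v_l)\ge\tfrac12\|v_k-v_l\|^2-\delta_0^2/8\ge\delta_0^2/4 .$$

So for $i\in J_{h_1}$, the signal term in Line 6 favors the correct cluster by at least $cn^{-3/2}$. By (6), the contribution of $M_2$ is $o(n^{-3/2})$. Mode $i$ can therefore be misclustered only if $|(B_2'\hat v_l)_i|\ge cn^{-3/2}$ for some $l$. At most $Cn^3\|B_2'\|^2\le Cn\mathcal E$ modes have this property. Together with (7) and (8), this gives $MR\le C\mathcal E$.

If $\Delta=0$ and $n\nu$ is below a small constant, the row bound in (5) shows that no mode has this property. All errors then lie outside $J_{h_1}$. For $\lambda=L$, (7) bounds their number by $n^{2-d}L^{4d+2}$. ∎

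### B.2 Proof for Theorem 3

We hide the labels of a set $H$ of modes. A label affects the future only through a sign vector $g$ on a second set $G$. The noise quantizes the output and moves a small amount of probability between neighboring bins, so that the Bayes filter always stays close to that of one reference system. In this proof, set

$$\lambda=\Lambda L^2,\qquad\mu=\tfrac12\min\{n\nu/R,\ \sqrt\Lambda L^2\},\qquad\epsilon=\frac{\mu^2}{\Lambda L^4},\qquad\tau=\frac\mu\lambda .$$

Then $L^2/2\le\mu\le\lambda$, $\epsilon\le1/4$, and $\epsilon\lambda=\mu^2/L^2\ge L^2/4$. We say that we are in the *long case* if $\Lambda=n^{(d-1)/(2d)}$. Otherwise $N=n\Lambda^3$.

**Step 1: splitting the modes.** Put each mode independently in $S_+$, $S_-$ or $G$ with probability $1/5$ each, in $H$ with probability $\epsilon$, and in $U$ otherwise. Move to $U$ the modes of $G\cup H$ that lie outside $\mathbb B(w_*,\delta_*)$. If necessary, move one more so that $|G|$ is even.

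Apply (R1), (R3), Chernoff bounds, and a union bound over the $n^C$ subsets cut out by slabs. They show that we can fix an outcome with the following properties.

- $|G|,|U|\ge cn$, and $|H|\ge c\epsilon n\ge c\sqrt n$.
- Every slab of width $\mu/n$ that meets $\mathbb B(w_*,2\delta_*)$ contains at least $c\mu$ modes of each of $S_+$ and $S_-$.
- Every slab of width at most $2\lambda/n$ contains at most $C\mu^2/L^2$ modes of $H$.

By Hoeffding's inequality and the same union bound, at least half of all $x\in\{\pm1\}^H$ satisfy

$$\Big|\sum_{j:\,w_j\in S}x_j\Big|\le C\mu/\sqrt L\quad\text{for all slabs $S$ of width at most }2\lambda/n. \tag{9}$$

Let $\mathcal X$ be the set of these vectors, extended by zero outside $H$.

Next we choose $g\in\{\pm1\}^G$, extended by zero, with $\sum_jg_j=0$. In the long case, use Lemma 4 and flip at most $C\Lambda$ signs to make the total zero. All half-space sums of $g$ are then at most $C\Lambda$ in absolute value.

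In the other case, choose $g$ so that

$$\Big|\sum_{j:\,w_j\in S}g_j\Big|\le C\sqrt{\Lambda\lambda L}=C\lambda/\sqrt L\quad\text{for all slabs $S$ of width at most }2\Lambda\lambda/n. \tag{10}$$

Such a $g$ exists. By (R1), random signs violate (10) with probability at most $1/n$, while they sum to zero with probability at least $c/\sqrt n$.

**Step 2: the chains.** Choose disjoint sets $U_2,\dots,U_r\subset U$, each of size $\lfloor|U|/r\rfloor$. Let $s^0$ equal $g$ on $G$, $-1$ on $S_-$, $0$ on $H\cup U_3\cup\dots\cup U_r$, and $+1$ elsewhere. For $x\in\mathcal X\cup\{0\}$, put $s^x=s^0+x$ and

$$nP^x=\mathbf 1\mathbf 1^\top+\tfrac14s^xg^\top+\tfrac14\sum_{k=3}^r\mathbf 1_{U_k}(\mathbf 1_{U_k}-\mathbf 1_{U_2})^\top .$$

Each $P^x$ is stochastic, with entries in $[\frac3{4n},\frac5{4n}]$. For $x\in\mathcal X$, it is aggregatable with clusters $\{s^x=1\}$, $\{s^x=-1\}$, $U_3,\dots,U_r$. It acts triangularly on the vectors $\mathbf 1,\mathbf 1_{U_3},\dots,\mathbf 1_{U_r},s^x$, with eigenvalues $1$, $|U_k|/(4n)$ and $|G|/(4n)$. Thus $P^x\in\mathcal P$ if $\gamma_0$ is small enough. The matrix $P^0$ serves only as a reference. All chains start from the uniform distribution.

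**Step 3: bins.** For a unit vector $\theta$ and $k\in\mathbb Z$, define

$$I_k=\{j\notin U:\ k\mu/n\le\theta^\top(w_j-w_*)<(k+1)\mu/n\}.$$

Call a bin *central* if its slab meets $\mathbb B(w_*,2\delta_*)$. We claim that for $z=x\in\mathcal X$ and for $z=g$, we can write

$$\sum_{j\in I_k}z_j=V_k^z-V_{k-1}^z+\rho_k^z, \tag{11}$$

where

$$|V_k^x|+\tau|V_k^g|\le\frac{C\mu}{\sqrt L},\qquad|\rho_k^x|\le\frac{C\tau\mu}{\sqrt L},\qquad|\rho_k^g|\le\frac{C\mu}{\Lambda\sqrt L}. \tag{12}$$

Moreover, $\rho_k^z=0$ unless bin $k$ is central, and $V_k^z=0$ unless bins $k$ and $k+1$ are both central. In the long case, $\rho^g=0$.

To see this, divide the bins into consecutive groups of $M$. Let $\rho_k^z$ be the average bin sum in the group of $k$, and let $V_k^z$ be the cumulative sum of the bin sums minus these averages. Then $V^z$ vanishes at the end of each group. If $D$ bounds the sums of $z$ over slabs of width at most $M\mu/n$, then $|V_k^z|\le2D$ and $|\rho_k^z|\le D/M$.

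For $x$, take $M=\lceil\lambda/\mu\rceil$ and use (9). For $g$ outside the long case, take $M=\lceil\Lambda\lambda/\mu\rceil$ and use (10). The groups have width at most $2n^{-1/d}L^2=o(1)$, which gives the claim about supports. In the long case, let $V_k^g$ be the cumulative sum of the bin sums of $g$. It is a half-space sum, so it is at most $C\Lambda\le C\lambda/\sqrt L$. It has the required support because $g$ sums to zero.

**Step 4: the noise.** At time $t$, use the bins for $\theta=\phi_t/\|\phi_t\|$, taking any fixed $\theta$ if $\phi_t=0$. Each system produces a symbol $Y_t$ as follows.

If $X_t\in U$, then $Y_t$ announces $X_t$, and $e_t=0$. If $X_t\in I_k$, then $Y_t$ is an integer in $\{k-1,k,k+1\}$, and the noise is chosen so that

$$y_t=w_*^\top\phi_t+\|\phi_t\|\,Y_t\,\mu/n .$$

This requires $|e_t|\le2R\mu/n\le\nu$, so it is admissible. The reference system always takes $Y_t=k$. The rule for $x\in\mathcal X$ is given below.

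The *record* of symbols and inputs determines the data, so it suffices to consider estimators that see the record. Fix $x\in\mathcal X$ and a record up to time $t-1$. Given this record, let $\beta$ be the conditional mean of $s^x(X_{t-1})$ in system $x$. Let $\beta^0$ be that of $s^0(X_{t-1})$ in the reference system. At $t=0$, set both to zero. Inputs are chosen from the observed past, so they carry no further information about the modes.

A mode $j\notin U$ then has conditional probability $(1+\beta g_j/4)/n$ in system $x$, and $(1+\beta^0g_j/4)/n$ in the reference system. A mode in $U$ has the same probability in both, because the record shows whether $X_{t-1}\in U_k$. We maintain the invariant

$$|\beta-\beta^0|\le\tau. \tag{13}$$

Call $n$ times a conditional probability a *weight*. In system $x$, move weight

$$f_k^\pm=\frac12\Big(\frac{\beta-\beta^0}4V_k^g\pm V_k^x\Big)$$

of the modes in $S_\pm$ from bin $k$ to bin $k+1$. A negative value means a move in the opposite direction. Concretely, each mode of $S_\pm$ in the donor bin reports the neighboring bin with the required probability. This is feasible: each central bin holds weight at least $c\mu$ in each of $S_\pm$, while $|f_k^\pm|\le C\mu/\sqrt L$ by (12) and (13). The rule uses only $X_t$, the past record and fresh randomness, so the noise is causal.

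Let $m_k$ be the total weight of the symbol $Y_t=k$ in system $x$, and let $m_k'$ be that weight signed by $s^x(X_t)$. Let $\bar m_k$ and $\bar m_k'$ be the corresponding quantities in the reference system. We have $g_jx_j=0$ and $g_js_j^0=\mathbf 1\{j\in G\}$. The moves cancel the $V$ terms in (11), leaving

$$m_k=\bar m_k+\frac{\beta-\beta^0}4\rho_k^g,\qquad m_k'=\bar m_k'+\frac{\beta-\beta^0}4|I_k\cap G|+\rho_k^x . \tag{14}$$

For noncentral bins, the two systems agree. For central bins, $\bar m_k\ge\frac34|I_k|\ge c\mu$. Hence

$$|m_k/\bar m_k-1|\le\eta, \tag{15}$$

where $\eta=0$ in the long case and $\eta=C\tau/(\Lambda\sqrt L)$ otherwise.

After the symbol $k$, the updated conditional means are $m_k'/m_k$ and $\bar m_k'/\bar m_k$. Since $|m_k'|\le m_k$, equations (12)–(15) give

$$\Big|\frac{m_k'}{m_k}-\frac{\bar m_k'}{\bar m_k}\Big|\le\eta+\frac{|m_k'-\bar m_k'|}{\bar m_k}\le\eta+\frac\tau3+\frac{C\tau}{\sqrt L}\le\tau .$$

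After an announced mode, the two means are equal. So (13) holds at all times, along every possible record.

**Step 5: information.** Let $\mathbb P_x$ be the law of the record up to time $N$ in system $x$. By (15), the conditional chi-square divergence of each symbol from the reference is at most $\eta^2$. The input rule is the same in all systems. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\le(N+1)\eta^2\le\frac{Cn\mu^2}{\Lambda L^5}=\frac{C\epsilon n}L\le\frac{C|H|}L .$$

In the long case the divergence is zero for every horizon, which proves the last assertion of the theorem.

Draw $x$ uniformly from $\mathcal X$, and say that an estimator *succeeds* if $MR\le|H|/(8n)$. Success places $x$ within Hamming distance $|H|/8$ of one of $r$ sign vectors determined by the estimate, namely the vectors equal to $+1$ exactly on $H\cap\hat\Omega_k$.

If the record were drawn from $\mathbb P_0$ independently of $x$, success would have probability at most $2re^{-|H|/4}$. This follows from Hoeffding's inequality and $|\mathcal X|\ge2^{|H|-1}$. By the data processing inequality, the true success probability $p_*$ satisfies

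$$p_*\big(|H|/4-\log(2r)\big)\le C|H|/L+\log2 .$$

Thus $p_*\le C/L$. For some $x\in\mathcal X$, we therefore have $MR>|H|/(8n)\ge c\epsilon$ with probability at least $1-C/L$. ∎

### B.3 Proof for Theorem 1

The lower bound follows from Theorem 3. For the upper bound, let $\lambda=\Lambda/L^3$. If $\lambda<L$, then $(n\nu)^2/\lambda\ge1$, and the bound follows from $MR\le r$. Otherwise $\lambda$ satisfies condition (iii) of Theorem 2. Taking $\Delta=0$ there gives

$$\mathbb E\,MR\le C(n\nu)^2/\lambda+rn^{-2}\le C(n\nu)^2L^3/\Lambda .$$

Together with $MR\le r$, this completes the proof. ∎
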